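\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\w}{w^{\theta}_{\star}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Global Convergence Guarantee\\
for Federated Policy Gradient with Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ganesh} bound the optimality gap of a federated policy gradient method in which a minority of the agents send arbitrary messages. We prove their theorem in under a page, on every run and with zero remainder term. The proof divides the excess optimality gap by a power of $1+\|\theta\|^2$ and sets the gradient to zero at a maximizer. That the assumptions allow a zero remainder was discovered by \citet{naskar}, using Ekeland's variational principle. Our argument needs no variational principle and no minimizing sequence, and it also covers unbounded scores.
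\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), an agent learns from interaction how to collect a large discounted reward. Policy Gradient (PG) methods do this by stochastic ascent on the parameters of a policy. Since they consume many trajectories, Federated Reinforcement Learning (FRL) spreads the sampling over $N$ agents that report to a server.

Some of these reports may be faulty or malicious. For this setting, \citet{ganesh} proposed the algorithm Res-NHARPG. Their main theorem says that its last iterate is globally optimal up to an approximation term and a remainder that decays with the number of rounds. This paper looks for the most economical proof of that theorem.

\medskip\noindent\textbf{Related Works:}

\smallskip\noindent\textbf{1. Global Convergence under Fisher Non-Degeneracy:}
The transferred approximation error comes from \citet{agarwal}, and \citet{liu} paired it with a lower bound on the Fisher information. From these assumptions and a bounded score, \citet{ding} derived a weak gradient domination inequality. It underlies the analysis of the single-agent method N-HARPG by \citet{fatkhullin}.

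\smallskip\noindent\textbf{2. Federated Policy Gradient with Adversaries:}
Res-NHARPG combines N-HARPG with the resilient averaging of \citet{farhadkhani}. The proof in \citet{ganesh} uses a variance recursion for the honest average, a vector Azuma--Hoeffding inequality for each agent, smoothness and truncation estimates, and an ascent lemma and a recursion lemma from \citet{fatkhullin}.

\smallskip\noindent\textbf{3. Consequences of Uniform Assumptions:}
The closest work is \citet[Theorem 3.5 and Corollary 3.6]{naskar}. They show that when the above assumptions hold at every parameter, every policy in the class is already within the approximation term of optimal. This implies the theorem of \citet{ganesh}, and it is the simplest earlier proof that we know. It takes the inequality of \citet{ding}, obtains a family of almost stationary almost minimizers of the return from the variational principle of \citet{ekeland}, and passes to the limit.

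\medskip\noindent\textbf{Main Contributions:} We consider the following question:

\smallskip
\emph{How little is needed to prove the global guarantee for Res-NHARPG at full strength?}

\smallskip\noindent
The insight that the algorithm can be ignored belongs to \citet{naskar}. We add the following.
\begin{enumerate}
\item We replace the variational principle, the family of approximate points and the limit by one exact maximizer of an explicit function. The proof then needs only a telescoping sum, the Cauchy--Schwarz inequality and elementary calculus. It is given in full in Section~\ref{sec:proof}.
\item The proof does not require gradient domination with a uniform constant. It therefore allows the score to grow linearly in $\theta$, as it does for Gaussian policies (Remark~\ref{rem:gauss}).
\end{enumerate}
Appendix~\ref{app} is a supplement and is not used for the main theorem. It gives a short analysis of the algorithm itself, for the case where the assumptions are not available at every parameter.

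\section{Problem Setup}

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a Markov decision process with $|r|\le R$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. For a policy $\pi$, put
\[
V^\pi(s)=\E_\pi\Big[\sum_{h\ge0}\gamma^h r(s_h,a_h)\,\Big|\,s_0=s\Big],\qquad
A^\pi(s,a)=r(s,a)+\gamma\,\E_{s'\sim\mathcal P(\cdot|s,a)}V^\pi(s')-V^\pi(s).
\]
The return is $J(\pi)=\E_{s\sim\rho}V^\pi(s)$. Both $|V^\pi|$ and $|J(\pi)|$ are at most $R/(1-\gamma)$. The visitation measure is
$\nu^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P_\pi((s_h,a_h)\in\cdot)$, with $s_0\sim\rho$. We fix an optimal policy $\pi^\star$ and write $J^*=J(\pi^\star)$ and $\nu^\star=\nu^{\pi^\star}$.

Policies are parameterized by $\theta\in\R^d$. We write $J(\theta)=J(\pi_\theta)$ and denote the score by $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The Fisher information matrix and the exact Natural Policy Gradient direction are
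\[
F_\rho(\theta)=\E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top],\qquad \w=F_\rho(\theta)^{-1}\nabla J(\theta).
\]

Each of $N$ agents has its own independent copy of the process. A fixed set $\cG$ of $N-f$ agents is honest, where $f<N/2$. The other agents may send anything to the server.

\section{The Algorithm}

We recall Res-NHARPG in order to state the theorem. Let $p(\tau|\theta)$ be the density of a trajectory $\tau=(s_h,a_h)_{0\le h<H}$ under $\pi_\theta$. The gradient and Hessian estimators are
\[
g(\tau,\theta)=\sum_{h<H}\gamma^h r(s_h,a_h)\sum_{k\le h}\psi_\theta(s_k,a_k),\qquad
B(\tau,\theta)=g(\tau,\theta)\nabla_\theta\log p(\tau|\theta)^\top+\nabla_\theta\, g(\tau,\theta).
\]
The values $\theta_0,\theta_1,d_0^{(n)}$ are inputs. In round $t=1,\dots,T-1$, an honest agent $n$ draws $\hat\theta_t^{(n)}$ uniformly from the segment $[\theta_{t-1},\theta_t]$. It samples $\tau_t^{(n)}\sim p(\cdot|\theta_t)$ and $\hat\tau_t^{(n)}\sim p(\cdot|\hat\theta_t^{(n)})$, and sends
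\[
d_t^{(n)}=(1-\eta_t)\big(d_{t-1}^{(n)}+v_t^{(n)}\big)+\eta_t\, g(\tau_t^{(n)},\theta_t),
\quad\text{where}\quad
v_t^{(n)}=B(\hat\tau_t^{(n)},\hat\theta_t^{(n)})(\theta_t-\theta_{t-1}).
\]

\noindent\textbf{Aggregation at the Server:} The server computes $d_t=F(d_t^{(1)},\dots,d_t^{(N)})$ and $\theta_{t+1}=\theta_t+\gamma_t d_t/\|d_t\|$, with the convention $0/0=0$. The rule $F$ has the following property.

\begin{definition}[\citealp{farhadkhani}]\label{def:res}
A rule $F$ is \emph{$(f,\lambda)$-resilient averaging} if, for all vectors $x_1,\dots,x_N$ and every set $I$ of $N-f$ indices,
\[
\Big\|F(x_1,\dots,x_N)-\frac1{N-f}\sum_{i\in I}x_i\Big\|\le\lambda\max_{i,j\in I}\|x_i-x_j\|.
\]
\end{definition}

\section{Assumptions and Main Result}

The four assumptions are those of \citet{ganesh}, with the same quantifiers.

\begin{assumption}\label{a:bias}
For all $\theta\in\R^d$, \ $\E_{\nu^\star}\big[\big(A^{\pi_\theta}-(1-\gamma)(\w)^\top\psi_\theta\big)^2\big]\le\eb$.
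\end{assumption}

\begin{assumption}\label{a:fisher}
There is $\mu_F>0$ such that $F_\rho(\theta)\succcurlyeq\mu_F I_d$ for all $\theta\in\R^d$.
\end{assumption}

\begin{assumption}\label{a:var}
For all $\theta\in\R^d$ and $\tau\sim p(\cdot|\theta)$, \ $\E\|g(\tau,\theta)-\E g(\tau,\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:score}
For all $\theta,\theta',s,a$, \ $\|\psi_\theta(s,a)\|\le G_1$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le G_2\|\theta-\theta'\|$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem 4.5]{ganesh}}]\label{thm:main}
Under Assumptions \ref{a:bias}--\ref{a:score}, run Res-NHARPG with $\gamma_t=\frac{6G_1}{\mu_F(t+2)}$, $\eta_t=\frac1t$ and $H=(1-\gamma)^{-1}\log(T+1)$, rounded up. For every $T\ge1$,
\begin{equation}\label{eq:main}
J^*-J(\theta_T)\le\frac{\sqrt{\eb}}{1-\gamma}
+\cO\left(\sqrt{\frac{\log T}{NT}}+\lambda\sqrt{\frac{\log N+\log T}{T}}\right).
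\end{equation}
\end{theorem}

We prove it in the following stronger form. The case of a bounded score is Corollary 3.6 of \citet{naskar}.

\begin{theorem}\label{thm:all}
Let $J$ be differentiable and let Assumptions \ref{a:bias} and \ref{a:fisher} hold. Suppose that, for some $G>0$,
\begin{equation}\label{eq:growth}
\E_{\nu^\star}\|\psi_\theta\|\le G\sqrt{1+\|\theta\|^2}\qquad\text{for all }\theta\in\R^d.
\end{equation}
Then $J^*-J(\theta)\le\sqrt{\eb}/(1-\gamma)$ for every $\theta\in\R^d$.
\end{theorem}

\begin{remark}
We obtain \eqref{eq:main} on every run, and hence in expectation, with implied constant zero. The version with explicit constants \citep[Lemma 5.3]{ganesh} and the sample complexity upper bounds for all the aggregators in that paper follow. As \citet{naskar} point out for bounds of this form, it also follows that \eqref{eq:main} certifies no progress over the initial policy.
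\end{remark}

\begin{remark}\label{rem:gauss}
Consider the Gaussian policy $\mathcal N(\theta^\top\phi(s),1)$ with $\|\phi\|\le1$. Its score $(a-\theta^\top\phi(s))\phi(s)$ is unbounded, but has norm at most $|a|+\|\theta\|$. So \eqref{eq:growth} holds whenever $\E_{\nu^\star}|a|<\infty$.
\end{remark}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:all}}\label{sec:proof}

\textbf{Key step:} Define the excess gap
\[
\Delta(\theta)=J^*-J(\theta)-\frac{\sqrt{\eb}}{1-\gamma}.
\]
Assumption~\ref{a:bias} forces $\w$ to be long wherever $\Delta$ is large. If $\Delta$ is positive anywhere, we find one point at which $\w$ is too short.

Step 1 below is the usual performance difference computation \citep{kakade,agarwal,ding}. In Step 2, the use of a penalty in place of Ekeland's principle is a classical finite-dimensional device \citep{hiriart}, and measuring the gradient against $1/\|\theta\|$ goes back to \citet{cerami}. No result of these papers is invoked.

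\medskip\noindent\textbf{1. Bounding $\Delta$ by $\|\w\|$:}
Write $V=V^{\pi_\theta}$. Since $V$ is bounded, telescoping along a trajectory of $\pi^\star$ gives
\[
J^*-J(\theta)=\E_{\pi^\star}\sum_{h\ge0}\gamma^h\big(r(s_h,a_h)+\gamma V(s_{h+1})-V(s_h)\big)=\frac{\E_{\nu^\star}[A^{\pi_\theta}]}{1-\gamma}.
\]
By Assumption~\ref{a:bias} and Cauchy--Schwarz, $\E_{\nu^\star}[A^{\pi_\theta}-(1-\gamma)(\w)^\top\psi_\theta]\le\sqrt{\eb}$. Together with \eqref{eq:growth}, this gives, for every $\theta$,
\begin{equation}\label{eq:one}
\Delta(\theta)\le\E_{\nu^\star}\big[(\w)^\top\psi_\theta\big]\le G\sqrt{1+\|\theta\|^2}\;\|\w\|.
\end{equation}

\noindent\textbf{2. Bounding $\|\w\|$ by $\Delta$ at one point:}
Suppose that $\Delta$ is positive somewhere. Since $\Delta$ is bounded, the differentiable function
\[
\theta\longmapsto\frac{\Delta(\theta)}{(1+\|\theta\|^2)^{\mu_F/(2G)}}
\]
vanishes at infinity. It therefore attains its maximum, at a point $\theta$ with $\Delta(\theta)>0$. Its gradient is zero there, which means that
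\[
\nabla J(\theta)=-\frac{\mu_F}{G}\,\frac{\theta}{1+\|\theta\|^2}\,\Delta(\theta).
\]
Assumption~\ref{a:fisher} gives $\|\w\|\le\|\nabla J(\theta)\|/\mu_F$. At this point, \eqref{eq:one} thus yields
\[
\Delta(\theta)\le\frac{\|\theta\|}{\sqrt{1+\|\theta\|^2}}\,\Delta(\theta)<\Delta(\theta),
\]
a contradiction. Hence $\Delta\le0$ everywhere, which is Theorem~\ref{thm:all}.

\medskip\noindent\textbf{3. Obtaining the final bound:}
Under Assumption~\ref{a:score}, condition \eqref{eq:growth} holds with $G=G_1$. Differentiability of $J$ is presupposed by Assumption~\ref{a:bias}, and it can also be checked directly. Since $\pi_{\theta'}\le e^{G_1\|\theta'-\theta\|}\pi_\theta$, dominated convergence gives
\begin{equation}\label{eq:term}
\nabla_\theta\,\E_{\pi_\theta}[r(s_h,a_h)]=\E_{\pi_\theta}\Big[r(s_h,a_h)\sum_{k\le h}\psi_\theta(s_k,a_k)\Big].
\end{equation}
This has norm at most $RG_1(h+1)$, so the discounted series defining $J$ can be differentiated term by term. Theorem~\ref{thm:all} at $\theta=\theta_T$ now gives \eqref{eq:main}. \qed

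\section{Summary}

The global guarantee for Res-NHARPG follows from the first-order condition at one maximizer of a weighted optimality gap. Compared with the proof of \citet{ganesh}, no analysis of the iterates is needed. Compared with that of \citet{naskar}, the variational principle and the limit are removed, and the score may be unbounded. The argument depends on the assumptions holding on all of $\R^d$, and the appendix shows what remains when they do not.

\begin{thebibliography}{13}

\bibitem[Agarwal et~al.(2021)]{agarwal}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Cerami(1978)]{cerami}
G.~Cerami.
Un criterio di esistenza per i punti critici su variet\`a illimitate.
\emph{Istituto Lombardo, Rendiconti A}, 112, 1978.

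\bibitem[Cutkosky and Mehta(2020)]{cutkosky}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{ICML}, 2020.

\bibitem[Ding et~al.(2022)]{ding}
Y.~Ding, J.~Zhang, and J.~Lavaei.
On the global optimum convergence of momentum-based policy gradient.
In \emph{AISTATS}, 2022. arXiv:2110.10116.

\bibitem[Ekeland(1974)]{ekeland}
I.~Ekeland.
On the variational principle.
\emph{Journal of Mathematical Analysis and Applications}, 47, 1974.

\bibitem[Farhadkhani et~al.(2022)]{farhadkhani}
S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Byzantine machine learning made easy by resilient averaging of momentums.
In \emph{ICML}, 2022.

\bibitem[Fatkhullin et~al.(2023)]{fatkhullin}
I.~Fatkhullin, A.~Barakat, A.~Kireeva, and N.~He.
Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies.
In \emph{ICML}, 2023. arXiv:2302.01734.

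\bibitem[Ganesh et~al.(2024)]{ganesh}
S.~Ganesh, J.~Chen, G.~Thoppe, and V.~Aggarwal.
Global convergence guarantees for federated policy gradient methods with adversaries.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2403.09940.

\bibitem[Hiriart-Urruty(1983)]{hiriart}
J.-B. Hiriart-Urruty.
A short proof of the variational principle for approximate solutions of a minimization problem.
\emph{American Mathematical Monthly}, 90, 1983.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Liu et~al.(2020)]{liu}
Y.~Liu, K.~Zhang, T.~Ba\c{s}ar, and W.~Yin.
An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods.
In \emph{NeurIPS}, 2020.

\bibitem[Naskar et~al.(2026)]{naskar}
A.~Naskar, S.~Ganesh, N.~Saxena, W.~U. Mondal, and V.~Aggarwal.
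Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization.
arXiv:2612.38297, 2026.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22, 1994.

\end{thebibliography}

\appendix

\section{A rate without the uniform assumptions}\label{app}

\subsection{Notations and statement}

In this appendix only Assumption~\ref{a:score} is in force. Fix $\kappa>0$ and put
\[
\beta(\theta)=J^*-J(\theta)-\kappa\|\nabla J(\theta)\|.
\]
If $\kappa=G_1/\mu_F$, the first inequality in \eqref{eq:one} gives $\beta(\theta)\le\sqrt{\eb}/(1-\gamma)$ at any individual $\theta$ where the inequalities of Assumptions \ref{a:bias} and \ref{a:fisher} hold. Let $m=N-f$ and
\[
G_H=\sup_{\tau,\theta}\|B(\tau,\theta)\|,\qquad
C=\frac{2RG_1}{(1-\gamma)^2}+12\kappa G_H,\qquad
\delta_H=R\sum_{h\ge H}\gamma^h\big(2+\kappa G_1(h+1)\big).
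\]
From the definitions, $\|g\|\le RG_1/(1-\gamma)^2$ and $G_H\le R(HG_1^2+G_2)/(1-\gamma)^2$.

\begin{proposition}\label{prop}
With $\gamma_t=6\kappa/(t+2)$ and $\eta_t=1/t$, Res-NHARPG satisfies, for every $T\ge2$,
\[
\E[J^*-J(\theta_T)]\le\sum_{t=1}^{T-1}\frac{2t\,\E\beta(\theta_t)}{T(T-1)}
+\frac{12\kappa C}{\sqrt T}\Big(\frac1{\sqrt m}+4\lambda\sqrt{\log(2m)}\Big)
+\frac{18\kappa^2G_H}{T}+\delta_H.
\]
\end{proposition}

The first term is a weighted average of $\beta$ over the iterates. For the horizon in Theorem~\ref{thm:main} we have $\delta_H=\cO(1/T)$, because $\gamma<e^{\gamma-1}$. \citet[Lemma C.1]{ganesh} treat $G_H$ as independent of $H$. With that convention, Proposition~\ref{prop} gives the rate of their Lemma 5.3 without its $\log T$ factors. The bound on $G_H$ verified above is linear in $H$, and with it the two middle terms carry a factor $\log T$. This issue does not arise in Section~\ref{sec:proof}.

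\subsection{Proof of Proposition \ref{prop}}

The normalized-step estimate below is of the kind used by \citet{cutkosky}, and the martingale is that of \citet{ganesh}. Step 3 proves directly a dimension-free bound of a known type \citep{pinelis}.

Let $J_H$ be the expected discounted reward of the first $H$ steps. By \eqref{eq:term}, $\nabla J_H=\E g$. The Jacobian of $p\,g$ in $\theta$ is $p\,B$, so dominated convergence also gives $\nabla^2J_H=\E B$. In particular, $\nabla J_H$ is $G_H$-Lipschitz. Define $\beta_H$ as $\beta$, with $J_H(\theta)$ in place of $J(\theta)$. By \eqref{eq:term} again,
\[
2\sup|J-J_H|+\kappa\sup\|\nabla J-\nabla J_H\|\le\delta_H .
\]
It therefore suffices to prove the bound for $J_H$ and $\beta_H$, without the term $\delta_H$.

\medskip\noindent\textbf{1. Telescoping the gap:}
For vectors $x,y$ and $u=y/\|y\|$, we have $\langle x,u\rangle=\|y\|+\langle x-y,u\rangle\ge\|x\|-2\|x-y\|$. Put $D_t=J^*-J_H(\theta_t)$ and $e_t=\|d_t-\nabla J_H(\theta_t)\|$. Smoothness gives
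\[
D_{t+1}\le D_t-\gamma_t\|\nabla J_H(\theta_t)\|+2\gamma_te_t+\tfrac12G_H\gamma_t^2 .
\]
Multiply by $t(t+1)$. Using $2\kappa\le(t+1)\gamma_t\le6\kappa$ and $\kappa\|\nabla J_H(\theta_t)\|=D_t-\beta_H(\theta_t)$, we get
\begin{equation}\label{eq:tel}
t(t+1)D_{t+1}\le(t-1)tD_t+2t\beta_H(\theta_t)+12\kappa\,te_t+18\kappa^2G_H .
\end{equation}

\noindent\textbf{2. Writing the error as a martingale:}
For $n\in\cG$, let $S_t^{(n)}=t\,(d_t^{(n)}-\nabla J_H(\theta_t))$. Then $S_0^{(n)}=0$ and
\[
S_t^{(n)}-S_{t-1}^{(n)}=g(\tau_t^{(n)},\theta_t)-\nabla J_H(\theta_t)
+(t-1)\big(v_t^{(n)}-\nabla J_H(\theta_t)+\nabla J_H(\theta_{t-1})\big).
\]
Let $\cF_{t-1}$ be the history before round $t$, including the adversarial messages. It determines $\theta_t$. Integrating $\nabla^2J_H$ along the segment gives $\E[v_t^{(n)}|\cF_{t-1}]=\nabla J_H(\theta_t)-\nabla J_H(\theta_{t-1})$. Given $\cF_{t-1}$, the increments are therefore centered and independent across $n$. Their norm is at most $C$, since $(t-1)\|\theta_t-\theta_{t-1}\|\le6\kappa$. By Definition~\ref{def:res},
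\begin{equation}\label{eq:err}
te_t\le\Big\|\frac1m\sum_{n\in\cG}S_t^{(n)}\Big\|+2\lambda\max_{n\in\cG}\|S_t^{(n)}\| .
\end{equation}
The $mt$ increments are orthogonal in $L^2$, so the first term has expectation at most $C\sqrt{t/m}$.

\medskip\noindent\textbf{3. Bounding the maximum:}
Fix $t\ge1$ and $n\in\cG$. For $0\le j\le t$, put $X_j=S_j^{(n)}/C$ and $\alpha_j=\frac1{2(t+j)}$. For $j\ge1$ we have $\alpha_j+2\alpha_j^2\le\alpha_{j-1}$ and
\[
\|X_j\|^2\le\|X_{j-1}\|^2+2\langle X_{j-1},X_j-X_{j-1}\rangle+1 .
\]
By convexity, a centered variable $Z$ with $|Z|\le b$ satisfies $\E e^Z\le\cosh b\le e^{b^2/2}$. Applied to the cross term, this gives
\[
\E\big[e^{\alpha_j\|X_j\|^2}\,\big|\,\cF_{j-1}\big]\le e^{\alpha_j}e^{(\alpha_j+2\alpha_j^2)\|X_{j-1}\|^2}\le e^{\alpha_j}e^{\alpha_{j-1}\|X_{j-1}\|^2}.
\]
Hence $\E e^{\|X_t\|^2/(4t)}\le e^{\alpha_1+\dots+\alpha_t}\le e^{1/2}<2$. Summing over $n$ and applying Jensen's inequality,
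\[
\E\max_{n\in\cG}\|S_t^{(n)}\|\le2C\sqrt{t\log(2m)} .
\]
By \eqref{eq:err}, $\E[te_t]\le C\sqrt T\,\big(m^{-1/2}+4\lambda\sqrt{\log(2m)}\big)$ for $t<T$. To finish, sum \eqref{eq:tel} over $1\le t<T$, take expectations and divide by $T(T-1)$. \qed

\end{document}
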